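# On exact sampling by the adaptive independent chain: a proof without detailed balance

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Gåsemyr (2003) on the adaptive independent chain (AIC). The theorem assumes that the importance weights are uniformly bounded and that the proposal is frozen at a certain stopping time. It states that this time has a geometrically bounded tail, that the chain has exactly the target distribution Π from then on, and that convergence to Π is geometric. Our proof rests on one change of variable, after which each iteration is a Gibbs step: the state is redrawn from Π within a random set. The stopping time is the first time this set is the whole space. Neither the Metropolis-Hastings transition kernel nor its reversibility is needed. For a fixed proposal and positive densities, the same observation gives the transition formula of Smith and Tierney (1996).

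*Key words:* adaptive algorithm, auxiliary variable, exact sampling, Gibbs step, independent chain.

## 1 Introduction

Suppose that samples are wanted from a distribution Π on a space 𝒳, while only some other distribution P is easy to simulate. The independent chain (IC) of Hastings (1970) and Tierney (1994) passes draws from P through the Metropolis-Hastings acceptance test. In the adaptive independent chain (AIC) of Gåsemyr (2003), P is revised as the simulation proceeds. The Markov property is then lost. Gåsemyr showed that, with uniformly bounded importance weights, the algorithm still delivers an exact sample from Π at an explicit stopping time. It remains exact afterwards if adaptation ends at that time.

The earlier proofs of results of this kind that are known to us have two separate inputs. One is a rejection sampling or minorization calculation, showing that the chain reaches Π. The other is the invariance of Π, normally obtained from detailed balance, showing that it stays there. This is so for Gåsemyr's proof, for the bounds for the IC in Liu (1996), Mengersen and Tweedie (1996) and Wang (2022), and for the related adaptive scheme of Holden, Hauge and Holden (2009). Here both inputs are replaced by one description of an iteration. Given the ratio between the uniform variable and the weight of the candidate, the iteration redraws the state from Π within a sublevel set of the weight.

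The closest earlier use of this ratio is in Shin, Pang and Jun (2026), who select, among N candidates, the one with the largest weight divided by a uniform variable. The case N = 1 of their Proposition 1 is the conditional distribution that we read off from (3) below. They also show that their output has the same distribution as the last state of an IC started from the proposal and using N candidates. Level sets are also familiar from slice sampling, see Mira and Tierney (2002), and Rudolf and Ullrich (2013) write the Metropolis algorithm as a slice sampler. Their level is tied to the current state, and an accept-reject step remains inside the slice. Ours is tied to the candidate, and the move inside the set is an exact draw. To our knowledge, this reading of an iteration as a Gibbs step has not been used to prove the theorem before.

Section 2 defines the AIC and contains the theorem and its complete proof. In section 3 we compare the proof with the earlier ones, and show that it also gives the exact transition probabilities of the IC.

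## 2 Definition and main theorem

Let Π and the proposal distributions $P_\phi$, $\phi\in\Phi$, have densities $\pi$ and $p_\phi$ on 𝒳. All sets and functions are taken to be measurable. The importance weights are $w_\phi=\pi/p_\phi$, with $0/0=0$, and we write
$$w^*_\phi=\sup_x w_\phi(x),\qquad w^*=\sup_\phi w^*_\phi .$$

The initial state $X^0$ is arbitrary. At iteration $t$ the history of the algorithm determines a parameter $\phi$. Given this history, a candidate $Y^t$ is drawn from $P_\phi$ and, independently, $U^t$ is drawn uniformly from $(0,1)$. The Metropolis-Hastings rule, with denominators cleared, is
$$X^t=Y^t\ \text{ if }\ U^t w_\phi(X^{t-1})\le w_\phi(Y^t),\qquad X^t=X^{t-1}\ \text{ otherwise.}\tag{1}$$

The parameter starts at some $\phi_0\in\Phi$ and is revised after every $K$ iterations, by $\phi_m=\hat\phi(X^{K(m-1)+1},\dots,X^{Km})$ for a given function $\hat\phi$ with values in Φ. Thus iteration $t$ uses $\phi_{[(t-1)/K]}$, where $[\cdot]$ is the integer part. This goes on up to and including the time
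$$\tau=\min\{t\ge1:\ U^t\le w_\phi(Y^t)/w^*_\phi\ \text{ for }\phi=\phi_{[(t-1)/K]}\}.\tag{2}$$
All later iterations use the same parameter as iteration τ. The distribution of $X^t$ is denoted by $P^t$.

**Theorem 1** (Gåsemyr, 2003). *Assume $w^*<\infty$. The AIC, with its proposal frozen at τ, has the following properties.*

*(i) $\Pr(\tau>t)\le(1-1/w^*)^t$ for all $t$. That is, a geometric variable with parameter $1/w^*$ dominates τ stochastically, and τ is almost surely finite.*

*(ii) $P^s(\cdot\mid\tau=t)=P^s(\cdot\mid\tau=t,X^0,\dots,X^{t-1})=\Pi(\cdot)$ whenever $t\le s$.*

*(iii) $|P^t(A)-\Pi(A)|\le(1-1/w^*)^t$ for all $t$ and all $A\subseteq\mathcal X$. Hence $P^t\to\Pi$ in total variation.*

**Proof:** Consider one iteration with a fixed $\phi$, in which the pair $(Y,U)$ is independent of the current state $X$. Put
$$V=U/w_\phi(Y),\qquad S_v=\{x:\ w_\phi(x)\le 1/v\}.$$
By (1), the candidate is accepted exactly when $X\in S_V$. Given $Y=y$ with $w_\phi(y)>0$, the variable $V$ is uniform on $(0,1/w_\phi(y))$. So on $\mathcal X\times(0,\infty)$ the pair $(Y,V)$ has density
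$$p_\phi(y)\,w_\phi(y)\,I(y\in S_v)=\pi(y)\,I(y\in S_v).\tag{3}$$
Hence $V$ has density $\Pi(S_v)$, and $Y$ has distribution $\Pi(\cdot\mid S_v)$ given $V=v$. Given $V=v$, the iteration is therefore the Gibbs step

> $G_v$: *replace a state in $S_v$ by a fresh draw from $\Pi(\cdot\mid S_v)$, and keep any other state.*

Each such step preserves Π, since $\Pi(S_v)\Pi(A\mid S_v)+\Pi(A\setminus S_v)=\Pi(A)$. (In the remaining case $V=\infty$ we have $\Pi(S_\infty)=0$, so a Π-distributed state is kept.) The event in (2) is $V\le1/w^*_\phi$, or equivalently $S_V=\mathcal X$. On this event the step is a fresh draw from Π itself. The density of $V$ is 1 there, so the event has probability $1/w^*_\phi$.

Now condition on any history of the first $t-1$ iterations for which $\tau\ge t$. This fixes $\phi$. Then $\tau=t$ has probability $1/w^*_\phi\ge1/w^*$, which gives (i). Given also $\tau=t$, the state $X^t$ is a fresh draw from Π. The later iterations use the same $\phi$ and new independent pairs $(Y,U)$, so they preserve Π. Averaging over the history gives (ii). Finally, (ii) implies
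$$P^t(A)\ge\Pr(\tau\le t)\,\Pi(A)\ge\Pi(A)-\Pr(\tau>t).$$
Applying this to $A$ and to its complement, and using (i), we get (iii). ∎

**Remark 1** The continuity of the densities and the Euclidean state space assumed by Gåsemyr were not used, and densities with respect to any σ-finite measure will do. Before τ, the parameter may be any function of the history. The proof also covers his observation that the $w^*_\phi$ in (2) may be replaced by upper bounds $c_\phi\le c<\infty$, with $c$ in place of $w^*$. Indeed, $S_v=\mathcal X$ for all $v\le1/c_\phi$.

**Remark 2** Part (ii) remains true if we also condition on all the ratios $V^j=U^j/w_\phi(Y^j)$, $j\ge t$. Given the history before iteration $t$ and $\tau=t$, the pairs $(Y^j,V^j)$, $j\ge t$, are independent. Fixing the $V^j$ thus turns the chain into a draw from Π followed by prescribed steps, each of which preserves Π. In particular, $X^s$ is Π-distributed even given all the later times at which the event in (2) recurs. Conditioning on these times is used in section 4 of Gåsemyr's paper.

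## 3 Comparison with earlier proofs and exact transition probabilities

Let Φ consist of one point and take $t=1$ in part (ii). The case $s=1$ is the validity of rejection sampling, and the case $s=2$ then gives the invariance of Π for an IC with bounded weights. Any self-contained proof of Theorem 1 must therefore account for both facts.

Gåsemyr's proof, which is itself brief, treats them one at a time. It computes the stopping probability, obtains the distribution of $X^\tau$ as a ratio of integrals, and then quotes the reversibility of the Metropolis-Hastings kernel. To be self-contained, it must be supplemented by the form of this kernel, including its rejection mass, and by the passage through detailed balance to invariance. The coupling proofs for the IC, such as those of Liu (1996) and Wang (2022), also take invariance as known, and construct a second chain in addition.

In section 2 the only density calculation is (3). Invariance is then the law of total probability, and rejection sampling is the special case $S_v=\mathcal X$ of the same Gibbs step. This is where the simplification lies. The conditioning on the history in the last paragraph of our proof follows Gåsemyr, and the passage from (i) and (ii) to (iii) is standard.

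The sets $S_v$ are nested, a fact which was not needed above. Using it, we recover the formula of Smith and Tierney (1996), in the form quoted as Theorem 4 in Wang (2022).

**Proposition 1** *Consider an IC with a fixed proposal density $p$. Assume that $\pi$ and $p$ are positive on 𝒳. The weight $w=\pi/p$ may be unbounded. Put $\lambda(r)=\Pr(U>w(Y)/r)$. Then, for $t\ge1$,*
$$P^t(A\mid X^0=x)=\lambda(w(x))^t\,I(x\in A)+\int_A\left(\int_{\max\{w(x),w(y)\}}^\infty \frac{t\,\lambda(r)^{t-1}}{r^2}\,dr\right)\pi(y)\,dy .\tag{4}$$

**Proof:** The derivation of (3) did not use boundedness of the weight. So, given $V^1,\dots,V^t$, the chain performs the steps $G_{V^1},\dots,G_{V^t}$.

Let $u\le v$, so that $S_v\subseteq S_u$. The step $G_v$ fixes the points outside $S_u$, keeps the points of $S_u$ within $S_u$, and preserves $\Pi(\cdot\mid S_u)$. Performing $G_u$ and $G_v$ in either order therefore has the same distributional effect as $G_u$ alone. Hence the $t$ steps amount to the single step $G_L$, where $L=\min(V^1,\dots,V^t)$.

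The $V^j$ are independent, with density $\Pi(S_v)$ and $\Pr(V^j>v)=\lambda(1/v)$. Thus $L$ has density $t\lambda(1/v)^{t-1}\Pi(S_v)$. The step $G_L$ keeps $x$ if $L>1/w(x)$, which gives the first term of (4). The other values of $L$ contribute
$$\int_0^{1/w(x)}t\,\lambda(1/v)^{t-1}\,\Pi(A\cap S_v)\,dv .$$
Fubini's theorem and the substitution $r=1/v$ turn this into the second term. ∎
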